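\documentclass[amsfonts,amsmath,amssymb]{revtex4}

\newcommand{\cM}{{\cal M}}
\newcommand{\cL}{{\cal L}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\mb}{\bar m}
\newcommand{\cav}{{\rm cav}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}[1]{\smallskip\noindent{\it #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Exact magnetization enumerator of Gallager codes at large finite
connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the replica symmetric formula gives the whole magnetization
enumerator of random regular $(K,C)$ Gallager codes, for all i.i.d.\ channel
fields of finite variance, provided that $C\ge A\ln C\ln K$ with $A$ a large
absolute constant. At any fixed rate this covers all sufficiently large degrees.
For these codes we obtain the free energy at every temperature, including the
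frozen glassy phase, and the exact threshold of matched and mismatched
maximum-metric decoding. The degree condition is optimal up to the value of $A$.
If $C$ is large and $C\le\frac1{40}\ln C\ln K$, the replica symmetric solution
selected by density evolution is wrong on a channel with errors and erasures, at
a point where it predicts positive entropy.
\end{abstract}

\maketitle

Reliable communication over a noisy channel requires that the transmitted word
stand out among exponentially many competing codewords. For Gallager's low
density parity check codes~\cite{gallager,mct} the statistics of these
competitors are hard to determine. The code is sparse, so the weight that the
channel output gives to a codeword depends on the local structure of both the
code and the noise.

Statistical physics offers a complete description. The magnetization enumerator
$\cM(m)$ is the entropy of the codewords whose correlation with the channel
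fields equals $m$. It was computed by the replica method for the binary symmetric
channel in~\cite{vanmourik} and for real-valued channels in~\cite{source}. The
prediction is that the replica symmetric expression is exact wherever it is
positive, and that there are no competitors where it is negative. In the
canonical ensemble this is Montanari's phase diagram~\cite{glassy}, in which the
paramagnet freezes when its entropy vanishes. That diagram was derived without
replicas for infinite connectivity, and was argued to be exact at finite
connectivity as well.

The rigorous results we know at finite connectivity concern special parts of this
picture. Most of them treat the conditional entropy, that is, the single
temperature at which Nishimori's gauge identities hold. They use
interpolation~\cite{tight}, spatial coupling~\cite{coupling}, or expansions at
low and high noise~\cite{kudekar,vuffray}. Second moment estimates are available
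in the absence of noise~\cite{rathi}. The recent proofs of the M\'ezard--Parisi
formula~\cite{openai,panchenko} give variational expressions for diluted models
with finite couplings, whereas parity checks are hard constraints.

In this report we prove the prediction for the whole curve $\cM(m)$, under a
condition on the degrees that does not involve the channel. No gauge symmetry is
needed, so the result also applies to a decoder that uses the wrong noise model.
We then show that the prediction is false in general, and that our condition
locates the boundary of its validity up to a constant factor.

A regular $(K,C)$ code, with $K>C\ge3$, has $n$ variables, $L=nC/K$ checks and
design rate $R=1-C/K$. Its graph $G$ is a uniformly random matching between $nC$
{\em sockets}, $C$ per variable, and $LK$ {\em slots}, $K$ per check. A word
$x\in\{\pm1\}^n$ satisfies a check if the product of its $K$ values there is $1$.
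It is a codeword if it satisfies all checks. We write ``whp'' for ``with
probability tending to one as $n\to\infty$''. The graph is simple with
probability bounded away from zero, so our theorems also hold for a uniformly
chosen regular parity check matrix.

On a symmetric channel we may assume that the word $\bf1$ was sent. The decoder
assigns to bit $i$ a field $h_i$, an odd function of the output $r_i$. The
matched choice is $h=\frac12\ln[P(r|1)/P(r|{-1})]$. It equals $r/\sigma^2$ for
Gaussian noise of variance $\sigma^2$, and $(|r+1|-|r-1|)/2\lambda$ for Laplace
noise of width $\lambda$. We assume only that the $h_i$ are i.i.d., independent
of $G$, and satisfy $\E h^2<\infty$. The magnetization is
\begin{equation}
m(x)=\frac1n\sum_ih_ix_i ,
\end{equation}
and $N(I)$ denotes the number of codewords $x\ne\pm\bf1$ with $m(x)\in I$.

Let $\theta$ be the parameter conjugate to $m$, called $\hat m$ in~\cite{source}.
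The saddle point equations of~\cite{source} describe the laws of the messages
\begin{equation}
\eta_{i\to a}=\theta h_i+\sum_{b\in\partial i\setminus a}u_{b\to i},\qquad
\tanh u_{a\to i}=\prod_{j\in\partial a\setminus i}\tanh\eta_{j\to a}
\label{bp}
\end{equation}
on the infinite $(K,C)$ tree with i.i.d.\ fields. The total field at $i$ is
$\xi_i=\theta h_i+\sum_{b\in\partial i}u_{b\to i}$. We say that {\em density
evolution converges} if the iterates of (\ref{bp}), started from $u=0$, converge
in $L^1$. In terms of independent copies of the limiting messages we then put
\begin{eqnarray}
\Phi(\theta)&=&\E\ln\sum_{x=\pm1}e^{\theta hx}\prod_{c=1}^C(1+x\tanh u_c)
+\frac CK\,\E\ln\frac{1+\prod_{j=1}^K\tanh\eta_j}2
-C\,\E\ln(1+\tanh\eta\tanh u),\label{phi}\\
\mb(\theta)&=&\E\,h\tanh\Big(\theta h+\sum_{c=1}^Cu_c\Big),\qquad
s(\theta)=\Phi(\theta)-\theta\,\mb(\theta).
\end{eqnarray}
Thus $s(\theta)$ is the replica symmetric entropy at magnetization $\mb(\theta)$.
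Note that $\mb(0)=0$ and $s(0)=R\ln2$.

\stmt{Theorem 1} {\it There is an absolute constant $A$ such that the following
holds whenever
\begin{equation}
C\ge A\ln C\,\ln K ,\label{deg}
\end{equation}
for every law of $h$ with $\E h^2<\infty$.

{\rm(i)} There are $-\infty\le\theta_-<0<\theta_+\le\infty$ such that density
evolution converges for all real $\theta\in[\theta_-,\theta_+]$, $s>0$ on
$(\theta_-,\theta_+)$, and $s$ vanishes at each finite endpoint. Let
$m_\pm=\mb(\theta_\pm)$, taken as a limit if $\theta_\pm$ is infinite. The
relation $\cM(\mb(\theta))=s(\theta)$ defines a continuous concave function on
$[m_-,m_+]$.

{\rm(ii)} If $I$ is an open interval that meets $[m_-,m_+]$, then
$n^{-1}\ln N(I)\to\sup_{I\cap[m_-,m_+]}\cM$ in probability.

{\rm(iii)} If $I$ is closed and disjoint from $[m_-,m_+]$, then $N(I)=0$ whp.}

\medskip
The phase diagram follows by Laplace's method, since $m({\bf1})\to\E h$.

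\stmt{Corollary} {\it Under the hypotheses of Theorem 1, if $\E h\ge0$ and
$\theta\ge0$, then in probability
\begin{equation}
\frac1n\ln\sum_{x\ {\rm codeword}}e^{\theta\sum_ih_ix_i}\ \to\
\begin{cases}\max\{\theta\,\E h,\ \Phi(\theta)\},&\theta\le\theta_+,\\
\theta\max\{\E h,\ m_+\},&\theta\ge\theta_+.\end{cases}
\end{equation}
The decoder that maximizes $m(x)$ has block error probability tending to $0$ if
$\E h>m_+$, and to $1$ if $\E h<m_+$.}

\medskip
The three expressions $\theta\,\E h$, $\Phi(\theta)$ and $\theta m_+$ belong to
the ferromagnetic, paramagnetic and frozen phases. The value $\theta=1$ with
matched fields is the Nishimori temperature. For unbiased fields $h=\pm1$,
Theorem 1 also shows that the code compresses a random binary word with
distortion exactly $(1-m_+)/2$ in the limit.

Condition (\ref{deg}) asks that $C$ be at least of order $\ln K\ln\ln K$. This
order cannot be lowered.

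\stmt{Theorem 2} {\it There is an absolute constant $C_0$ with the following
property. If $C_0\le C\le\frac1{40}\ln C\ln K$, there are a symmetric channel
with errors and erasures, with bounded fields proportional to the matched ones,
and a value $\theta_1>0$, such that density evolution converges and $s(\theta)>0$
for all $\theta\in[0,\theta_1]$, but for some open interval $I\ni\mb(\theta_1)$,
whp
\[
\frac1n\ln N(I)\le s(\theta_1)-\frac{\sqrt C}{4K}.
\]}

The proof of Theorem 1 rests on the fact that distinct codewords are far apart.
At positive entropy two samples from a Gibbs measure are distinct, and this
forces almost all checks to send weak messages. Lemmas 1--3 show that there is
essentially one solution of (\ref{bp}) with this property. Lemmas 4--6 show that
the pure states of a slightly perturbed code solve (\ref{bp}). This gives a
differential equation for the entropy, valid wherever the entropy is positive,
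which we integrate from $m=0$.

Three of the tools are borrowed. Pure states are produced by the pinning method
of~\cite{pinning,ckpz}. The derivation of belief propagation equations in such
states follows the approach of Coja-Oghlan and Perkins~\cite{bethe,lattices} for
soft constraints, with Lemmas 4 and 5 supplying what hard constraints need in
addition. The magnetization is selected by a quadratic weight, as in the Gaussian
ensemble of~\cite{gaussian}.

We begin with properties of the graph. Until the proof of Theorem 1 is complete
we assume (\ref{deg}) with $A$ large, so that $C$ is large too. Constants in
$O(\cdot)$ may depend on $K$, $C$ and the law of $h$. Put
\begin{equation}
\delta=\frac C{100K\ln K},\quad p(z)=\frac1{1+e^{2|z|}},\quad p_i=p(\theta h_i),
\quad w_i=\min(1,p_i\ln K),\quad\Lambda(\theta)=K\,\E w_1 .
\end{equation}
Then $K\delta\ge(A/100)\ln C$. We have $|\tanh z|=1-2p(z)$, and shifting $z$ by
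at most $1$ changes $p(z)$ by a factor of at most $e^2$. The function $\Lambda$
is continuous and nonincreasing in $|\theta|$, with $\Lambda(0)=K$. Hence
$\Theta=\{\theta:\Lambda(\theta)\ge C/200\}$ is a closed interval around $0$.

Let $\gamma>0$ be small and $\epsilon=\gamma^{3/2}$. We allow up to $3\gamma L$
checks, chosen independently of $G$ and $h$, to be {\em absent}, together with a
bounded number of arbitrary further checks. A word is {\em valid} if it satisfies
all present checks. It is {\em balanced} if each sign occurs at least $\delta n$
times. For a set $D$ of checks let $d_i$ be the number of edges from $i$ to $D$,
and put $Y(D)=\sum_iw_id_i{\bf1}\{d_i\ge2\}$.

\stmt{Lemma 1} {\it For fixed $\theta$ and small $\gamma$ the following hold whp.

{\rm(a)} At most $e^{\epsilon n/2}$ valid words are unbalanced. Every codeword
other than $\pm\bf1$ is balanced.

{\rm(b)} For every set of at least $\delta n$ variables, at most $L/200$ checks
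have fewer than $K\delta/2$ edges to the set.

{\rm(c)} With $\pi_i=\max(p_i,1/K)$, every balanced valid word $z$ satisfies
$\sum_{i:z_i=-1}\ln(1/\pi_i)+\sum_i\pi_i\ge L/4$.

{\rm(d)} If $\theta\in\Theta$, then $Y(D)\le\Lambda|D|/8+o(n)$ for all $D$ with
$|D|\le L/C^2$.}

\prf{Proof} A uniform subset of given size of $nC$ objects is an i.i.d.\ subset
of the same density, conditioned on an event of probability at least $1/(nC+1)$.
So a fixed word whose rarer sign has frequency $\omega$ satisfies $L'$ given
checks with probability at most
\begin{equation}
(nC+1)\Big[\frac{1+(1-2\omega)^K}2\Big]^{L'}\le(nC+1)\,e^{-L'\min(K\omega,1)/2}.
\label{first}
\end{equation}
We may take $L'\ge2L/3$. The arbitrary absent checks cost a polynomial factor in
the union bounds.

(a) There are at most $2e^{n\omega\ln(e/\omega)}$ words with a given $\omega$.
The exponent is at most $11n\omega\ln K$ for $K^{-10}\le\omega\le1/K$, and at
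most $L/50$ for $1/K\le\omega\le\delta$. By (\ref{first}), none of these words is
valid.

Now let $U$ be a set of $\omega n$ variables with $\omega\le K^{-10}$, and expose
its edges in turn. Each lands on a check already hit with probability at most
$2K\omega$. At least a quarter of them do so with probability at most
$(32K\omega)^{C|U|/4}\le\omega^{C|U|/8}$, and the sum of this over nonempty $U$
tends to zero. Thus at least $C|U|/2$ checks have exactly one edge to $U$.

Suppose that $U$ carries the rarer sign of a valid word. For odd $K$ this sign is
minus, since most checks miss $U$. For either parity of $K$, the checks with one
edge to $U$ are then violated, so they are absent. Hence at least a third of $U$
has two or more edges to absent checks, which gives $|U|=O(\gamma^2n)$ whp. There
are $e^{O(n\gamma^2\ln(1/\gamma))}$ such sets. If no check is absent, $U$ is
empty.

(b) The number of edges between $\lceil\delta n\rceil$ given variables and
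$\lceil L/200\rceil$ given checks is hypergeometric. It falls below half its mean
with probability at most $e^{-K\delta L/1600}$. There are at most
$e^{2\delta n\ln K+L}$ pairs of such sets.

(c) At most $e^{L/4-\sum\pi_i}\prod_i(1+\pi_i)\le e^{L/4}$ words violate the
inequality. Apply (\ref{first}) to the balanced ones.

(d) We may assume $|D|=dL\ge\sqrt n$ and $\sum w_i\le1.1\,n\Lambda/K$. At the
cost of a factor $nC+1$, take the $d_i$ independent with law ${\rm Bin}(C,d)$.
Let $e^t=(Cd)^{-1/2}\ge d^{-1/4}$. By convexity in $w_i$,
\[
\E\,e^{tw_id_i{\bf1}\{d_i\ge2\}}\le1+w_i\sum_{j\ge2}\frac{(Cde^t)^j}{j!}
\le1+0.72\,w_iCd .
\]
So $Y(D)\ge\Lambda|D|/8$ has probability at most
$(nC+1)(e\,d^{1/32})^{\Lambda|D|}$. There are at most $(e/d)^{|D|}$ sets of this
size, and $d\le C^{-2}$. \eop

We turn to the tree, with $\theta\in\Theta$. Rare regions of large fields do
produce strong messages, and we mark these regions as follows. At stage $0$ no
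message is {\em suspect}. At stage $r+1$ the message $a\to j$ is suspect if
\[
\sum_{i\in\partial a\setminus j}w_i\,
{\bf1}\{\text{no $b\to i$ with $b\ne a$ is suspect at stage $r$}\}<\Lambda/2 .
\]
The suspect sets increase with $r$. When no stage is named we mean their union.
Let $\sigma_r$ be the probability of being suspect at stage $r$. If
$\sigma_r\le K^{-20}$, then even $K-2$ terms of the sum have total mean at least
$0.9\Lambda$. Chernoff's bound then gives
$\sigma_{r+1}\le e^{-\Lambda/12}\le K^{-20}$, so this holds for all $r$.

Root the tree at a variable $0$, measure depth in generations of variables, and
consider the messages directed towards the root. A variable is {\em clean} if it
receives no suspect message from below. A collection of real values $u$ is {\em
tame} if $|u|\le1/C$ on all messages that are not suspect. Tame collections form
a convex set containing $0$. The recursion (\ref{bp}) preserves tameness. Indeed
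a clean variable has $|\eta-\theta h|\le1$, so
\begin{equation}
|\tanh u_{a\to j}|\le\exp\Big(-\frac14\sum_{i\ {\rm clean}}p_i\Big)
\le\exp\Big(-\frac1{4\ln K}\sum_{i\ {\rm clean}}w_i\Big),
\label{weak}
\end{equation}
where $i$ runs over $\partial a\setminus j$. This is at most $C^{-10}$ as soon as
the last sum reaches $\Lambda/4$.

\stmt{Lemma 2} {\it For $\theta\in\Theta$ density evolution converges. If the
messages entering depth $T$ are given tame values, the resulting root field tends
in probability to its density evolution limit as $T\to\infty$, uniformly over
these values. On $\Theta$ the function $\Phi$ is convex, with continuous
derivative $\mb$.}

\prf{Proof} We first bound the influence of a distant variable. Take a path
$0=i_0,a_1,i_1,\dots,a_t,i_t=j$. The derivative of $\xi_0$ with respect to
$\eta_{j\to a_t}$ is a product of $t$ factors, of absolute values
\[
\rho_l=\frac{(1-b_l^2)\,|g_l|}{1-b_l^2g_l^2}\le1 .
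\]
Here $b_l=\tanh\eta_{i_l\to a_l}$, and $g_l$ is the product of $\tanh\eta$ over
the $K-2$ variables of $a_l$ off the path, which we call its side variables.

Call step $l$ {\em rough} if the clean side variables of $a_l$ have total $w$
less than $\Lambda/2$, or if $i_{l-1}$ receives a suspect message from a check
off the path. These events depend on disjoint subtrees, and each has probability
at most $K^{-10}$. Let $P_l$ be the sum of $p_i$ over the clean side variables of
$a_l$. Suppose that the messages are tame and that neither step $l$ nor step
$l+1$ is rough. Then $i_l$ is clean, so $1-b_l^2\le4e^2p_{i_l}$. Also
$|g_l|\le e^{-P_l/4}\le1/2$. Hence $\rho_l\le40\,p_{i_l}e^{-P_l/4}$.

Put $P=K\,\E p_1\ge\Lambda/\ln K\ge(A/200)\ln C$. The last bound on $\rho_l$ has
mean at most $40(P/K)e^{-P/5}\le\beta:=1/(4KC)$. Let $W_j$ be the product of
these bounds over those $l<t$ to which they apply, with $W_0=1$. A rough step
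removes at most two factors. Summing over the set ${\cal B}$ of rough steps gives
$\E W_j\le\sum_{\cal B}K^{-10|{\cal B}|}\beta^{t-1-2|{\cal B}|}
\le2^t\beta^{t-1}$. Therefore
\begin{equation}
\sum_{j\ \text{at depth}\ t}\E W_j\le4KC\,2^{-t}.\label{paths}
\end{equation}
The variable $W_j$ bounds the derivative for all tame messages. It is independent
of $h_0$ and of the fields at and below $j$.

Let $\xi^{(t)}$ be the root field when the messages entering depth $t$ are zero.
In $\xi^{(t+1)}$ these messages are tame, and each is bounded by $|\theta h_i|$
for a variable $i$ just below it. Linear interpolation and (\ref{paths}) give
$\E|\xi^{(t+1)}-\xi^{(t)}|=O(|\theta|2^{-t})$. The same bound holds for the
messages, so density evolution converges.

For general tame values we must also bound the suspect messages. Call a message
$0$-bounded if it is not suspect. Call it $(r+1)$-bounded if it is not suspect,
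or if some variable just below it receives only $r$-bounded messages. The
probability $f_r$ of not being $r$-bounded satisfies $f_{r+1}\le(Cf_r)^2$, so
$f_r\le2^{-2^r}$. Since $|u_{a\to j}|\le\min_i|\eta_{i\to a}|$, an $r$-bounded
message at least $r$ generations above the boundary is at most
$1+\sum(1+|\theta h_i|)$ in size, the sum being over those $r$ generations. Take
$r=\lceil\sqrt t\rceil$ and $T\ge t+r$. With probability tending to one as
$t\to\infty$, all messages entering depth $t$ are $r$-bounded. Interpolating them
to zero then bounds $|\xi_0-\xi^{(t)}|$, for all tame values, by one random
variable of mean $O((1+|\theta|)2^{-t}(KC)^r)$. This tends to zero.

Let $\Phi_t$ and $\mb_t$ be computed from the $t$-th iterates $u^{(t)}$, with
$\eta=\theta h+\sum_{c=1}^{C-1}u_c^{(t)}$. On differentiating (\ref{phi}), the
terms containing $\partial_\theta u$ cancel, and
\[
\Phi_t'=\mb_t+C\,\E\big[\big(\tanh(\eta+u^{(t+1)})-\tanh(\eta+u^{(t)})\big)\,
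\partial_\theta\eta\big],
\]
where $\eta$ is independent of the two messages $u$. By (\ref{paths}),
$\E|\partial_\theta\eta|$ is bounded. So the last term vanishes locally uniformly
on $\Theta$, and $\Phi'=\mb$ is continuous.

It remains to prove convexity. The limiting messages define a Markov field on the
tree. Let $\Gamma_{ij}$ be its covariance and $v_i=\Gamma_{ii}>0$. We have
$|\Gamma_{0j}|\le v_0W_j$, and likewise at finite depth. Hence $\mb_t'$ converges
boundedly to $\chi=\E\sum_jh_0\Gamma_{0j}h_j$, and we need $\chi\ge0$.

The correlation $\Gamma_{ij}/\sqrt{v_iv_j}$ is the product, along the path from
$i$ to $j$, of entries of the $K\times K$ correlation matrices $\Sigma_a$ of the
checks. Fix $b>1$ and $\alpha\in[0,1)$. Let $\Sigma_a^\alpha={\rm Id}$ if $a$ has
a neighbour $i$ with $\sum_j|\Gamma_{ij}|>bv_i$, and
$\Sigma_a^\alpha=(1-\alpha){\rm Id}+\alpha\Sigma_a$ otherwise. Let $S^\alpha$ be
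the kernel of path products of these matrices. It acts by
$(S^\alpha f)_0=\sum_jS^\alpha_{0j}f_j$ on square integrable functions of the
rooted tree with its fields, where $f_j$ is the value of $f$ with the root moved
to $j$.

By the mass transport principle~\cite{aldous}, $S^\alpha$ is symmetric. By
Schur's test with weights $\sqrt{v_i}$, it has norm at most $b$, and so does each
coefficient of its power series in $\alpha$. It is therefore norm continuous in
$\alpha$. The formula for the inverse covariance of a Gaussian field on a tree
shows that $S^\alpha$ has the bounded inverse
$\sum_a(\Sigma_a^\alpha)^{-1}-(C-1){\rm Id}$. Its spectrum thus cannot cross
zero, and $S^0={\rm Id}$, so $S^\alpha\ge0$. Apply this to $f_0=h_0\sqrt{v_0}$,
and let $\alpha\to1$ and then $b\to\infty$. Dominated convergence gives
$\chi\ge0$. \eop

We now transfer this uniqueness to the graph. Two valid words $x,x'$ are {\em
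separated} if their pointwise product $xx'$ is balanced and at most $L/C^4$
present checks see fewer than $K\delta/80$ disagreements between them.

Let $\nu$ be a probability measure on valid words, and let numbers
$t_{j\to a}\in[-1,1]$ be given on the edges. A variable is
$(T,\tau,\theta)$-{\em exact} if its depth $T$ neighbourhood is a tree with no
absent check, and the leaves can be given real fields so that the following
holds. In the tree model with these fields on the leaves and fields $\theta h_j$
elsewhere, the mean of every $x_j$ is within $\tau$ of $\nu(x_j)$, and every
$\tanh\eta_{j\to a}$ is within $\tau$ of $t_{j\to a}$.

\stmt{Lemma 3} {\it Fix $\theta\in{\mathbb R}$ and $\zeta>0$. There are $T$ and
$\tau>0$ such that, for small $\gamma$, whp the following holds for all $\nu$ and
$(t_{j\to a})$. If two independent samples from $\nu$ are separated with
probability at least $3/4$, and all but $\tau n$ variables are
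$(T,\tau,\theta)$-exact, then $\Lambda(\theta)\ge C/160$ and
$|\nu(m)-\mb(\theta)|\le\zeta$.}

\prf{Proof} We take $T\ge2$ and $\tau$ small. Call a message $a\to i$ {\em
strong} if $|\prod_{j\in\partial a\setminus i}t_{j\to a}|>1/(2C)$. Call a present
check strong if it sends such a message. In the tree of an exact variable, strong
messages have $|\tanh u|>1/(3C)$ and the others have $|u|\le1/C$. Put
$q_i=(1-|\nu(x_i)|)/2$.

Let $a$ be a strong check adjacent to an exact variable. In the tree model
$P_a=\sum_{j\in\partial a}p(\eta_{j\to a})\le\ln C$. The law of $x_{\partial a}$
is a product measure, in which the mean number of less likely signs is $P_a$,
conditioned on a parity. That parity has probability at least
$(1-e^{-2P_a})/2\ge P_a/(1+2P_a)$. Hence
\begin{equation}
\sum_{j\in\partial a}q_j\le1+2P_a+K\tau\le3\ln C .\label{strong}
\end{equation}
Two samples disagree at $j$ with probability at most $2q_j$. So with probability
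at least $1/2$ they are separated and have fewer than $K\delta/80$ disagreements
at $a$. Summing over $a$ shows that there are at most
$2L/C^4+C\tau n\le L/C^3$ strong checks.

By Markov's inequality, some separated pair has a product $z$ with
$\sum_{z_i=-1}\ln(1/\pi_i)\le4\sum_iq_i\ln(1/\pi_i)$. An exact variable with no
strong neighbour has $q_i\le e^2p_i+\tau$. For the other exact variables we use
(\ref{strong}). Since $p_i\ln(1/\pi_i)\le w_i$ and $\pi_i\le w_i+1/K$, Lemma 1(c)
gives
\[
\frac L4\le(1+4e^2)\sum_iw_i+\frac LC+\frac{12L\ln C\ln K}{C^3}+O(\tau n).
\]
Thus $\sum w_i\ge L/150$, and $\Lambda\ge C/160$ by the law of large numbers.

Define the stage $r$ suspect messages on $G$ by the same recursion as on the
tree. Let $D$ be the set of present checks that send a strong message which is
not suspect at stage $r$. Let $a\to j$ be such a message, and suppose that $j$ is
exact and that $a\to j$ is not suspect at stage $r+1$ either. By (\ref{weak}),
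applied in the tree of $j$, the variables of $\partial a\setminus j$ that receive
no strong message from another check have total $w$ less than $\Lambda/4$. Those
that receive no stage $r$ suspect message from another check have total $w$ at
least $\Lambda/2$. So $a$ shares variables of total $w$ at least $\Lambda/4$ with
other checks of $D$.

This applies to all but $X=nC(\sigma_{r+1}-\sigma_r+\tau)+o(n)$ checks of $D$.
Hence $Y(D)\ge\Lambda(|D|-X)/4$, and Lemma 1(d) gives $|D|\le2X+o(n)$.

Choose $T$ large, then $r$ large, then $\tau$ small. All but an arbitrarily small
fraction of the variables are then exact and have no check of $D$ in their tree.
In these trees $|u|\le1/C$ except on messages suspect at stage $r$. By Lemma 2
and the law of large numbers for neighbourhoods,
$n^{-1}\sum_i|\nu(x_i)-\tanh\xi_i^{(T)}|$ is as small as we wish. Finally
$n^{-1}\sum_ih_i\tanh\xi_i^{(T)}\to\mb_T(\theta)$, and the Cauchy--Schwarz
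inequality completes the proof. \eop

To produce measures to which Lemma 3 applies, we perturb the code in two ways.
Let $\gamma'$ be uniform on $[\gamma,2\gamma]$. In the {\em diluted} ensemble
each check is absent independently with probability $\gamma'$. In the {\em
shortened} ensemble each variable is fixed to $+1$ independently with probability
$\gamma'$, and the number of absent checks is uniform on $\{k_0,\dots,2k_0\}$,
where $k_0=\lfloor\ln\ln n\rfloor$. The first ensemble will give upper bounds and
the second lower bounds. In both we label the absent checks $1,\dots,k$. Then
$k\to\infty$ in probability and $\max_j\Pr(k=j)\to0$. The sockets attached to
absent checks form the {\em pool}.

Let $\Omega_k$ be the set of valid words that equal $+1$ on the fixed variables
and, if $K$ is odd, have at least $k$ plus signs on the pool. A satisfied check
of odd degree contains a plus, so $\Omega_k\subset\Omega_{k+1}$. Let
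$y_0=\E|h|+1$, so that whp $|m(x)|\le y_0$ for all $x$. For $\kappa>0$ and
$|y|\le y_0$ put
\begin{equation}
Z_k=\sum_{x\in\Omega_k}e^{-n\kappa(m(x)-y)^2/2},\qquad
F_n(y)=\frac1n\ln Z_k,\qquad\cL=\{F_n(y)\ge\epsilon\},
\end{equation}
and let $\mu_k$ be the corresponding probability measure. A statement holds ``whp
on $\cL$'' if the probability that $\cL$ occurs and the statement fails tends to
zero.

We also need a {\em cavity system}, for a fixed depth $T$. Reveal the depth $T$
neighbourhood of a random variable, except for the sockets of its leaves.
Condition on the revealed part being a tree with no absent check and no fixed
variable. Drop the checks of this tree, and add the leaf sockets to the pool. The
interior variables are then unconstrained. Define $\Omega^\cav\supset\Omega_k$,
$Z^\cav$ and $\mu^\cav$ as before. With or without the cavity, once the edges of
the present checks are given, the pool is assigned to the remaining slots
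uniformly at random.

\stmt{Lemma 4} {\it In either ensemble, with or without the cavity, let
$x,x',x''$ be independent samples from the measure. The following hold whp on
$\cL$.

{\rm(a)} Each product of one, two or three of the samples takes each sign on at
least a fraction $\delta/40$ of the pool.

{\rm(b)} The words $x$ and $x'$ are separated.}

\prf{Proof} On $\cL$ every word has mass at most $e^{-\epsilon n}$. By Lemma
1(a), $x$ and $xx'$ are therefore balanced whp on $\cL$.

Fix $\ell$ and restore the checks $k-\ell+1,\dots,k$. With
$V=\mu_k(\Omega_{k-\ell})\le1$ we have $\mu_{k-\ell}=\mu_k/V$ on
$\Omega_{k-\ell}$. Since $Z_j$ is monotone in $j$,
$\Pr(Z_{k-\ell}<e^{\epsilon n}\le Z_k)\le\ell\max_j\Pr(k=j)\to0$. We view the
restored checks in two ways. In the system with $k$ absent checks they are, up to
$o(1)$ in total variation, $\ell K$ independent draws from the pool. In the
system with $k-\ell$ absent checks they are $\ell$ uniformly chosen present
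checks.

(a) Suppose first that $K$ is odd. Let ${\cal E}$ be the event that $\cL$ holds
and the fraction of plus signs of $x$ on the pool is at most $2/K$. This fraction
is at least $1/K-o(1)$. So on ${\cal E}$ each restored check receives exactly one
plus with probability at least $1/10$. If all of them do, then
$x\in\Omega_{k-\ell}$, and its mass has not decreased. On the other hand, by
Lemma 1(b), a balanced word has exactly one plus on at most a fraction $1/100$ of
the present checks. Hence
\begin{equation}
10^{-\ell}\Pr({\cal E})\le100^{-\ell}+o(1).\label{restore}
\end{equation}
As $\ell$ is arbitrary, $\Pr({\cal E})\to0$.

For any $K$, now let ${\cal E}$ be the event that $\cL$ holds and $x,x'$ disagree
on less than a fraction $\delta/20$ of the pool. For odd $K$ we may assume that
both have plus fraction above $2/K$. If $b_1,b_2,b_3$ are the pool averages of
$x,x',xx'$, then both words satisfy a restored check with probability
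$(1+b_1^K+b_2^K+b_3^K)/4\ge(1-2e^{-4})/4$. They have $K\delta/2$ or more
disagreements there with probability at most $1/10$. So with probability at least
$1/10$ both satisfy it and have fewer than $K\delta/2$ disagreements. Lemma 1(b),
applied to $xx'$, gives (\ref{restore}) again, and $\Pr({\cal E})\to0$.

Consider balls of radius less than $\delta/40$ in the normalized Hamming distance
on the pool. Two samples in one such ball cause ${\cal E}$. So on $\cL$ the
largest mass of such a ball tends to zero in probability. Conditioning on all but
one of the samples in the product proves (a).

(b) Put $d=C^{-5}$. By (a), the pool average of each product has $K$-th power at
most $e^{-K\delta/20}$ in absolute value. So three samples all satisfy a restored
check with probability at most $(1+d)/8$. By Chernoff's bound, two samples both
satisfy it and have at least $K\delta/80$ disagreements there with probability at
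least $(1-d)/4$.

Let ${\cal E}$ be the event that $\cL$ holds, $x$ and $x'$ obey (a), and more
than $L/C^4$ present checks see fewer than $K\delta/80$ disagreements. Let
${\cal E}'$ be the event that, in addition, every restored check is satisfied by
both words and sees at least $K\delta/80$ disagreements. Up to terms $o(1)$,
\[
\Pr({\cal E}')\ge\Pr({\cal E})\Big(\frac{1-d}4\Big)^\ell,\qquad
\E[V;{\cal E}']\le\Big(\frac{1+d}8\Big)^\ell,\qquad
\E[V^{-2};{\cal E}']\le(1-C^{-4})^\ell .
\]
The second bound writes $V$ as the probability that $x''\in\Omega_{k-\ell}$. In
the third, the factor $V^{-2}$ turns $x,x'$ into samples from $\mu_{k-\ell}$, and
$\ell$ random present checks must avoid a set of more than $L/C^4$ checks.
H\"older's inequality gives
$\Pr({\cal E}')^3\le\E[V;{\cal E}']^2\,\E[V^{-2};{\cal E}']$, so
\[
\limsup_n\Pr({\cal E})^3\le\big[(1+d)^2(1-d)^{-3}(1-C^{-4})\big]^\ell .
\]
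The bracket is less than $1$, and $\ell$ is arbitrary. \eop

Restoring a hard constraint could in principle remove almost all of the measure.
The next lemma rules this out.

\stmt{Lemma 5} {\it {\rm(a)} In either ensemble, for fixed $\gamma$ and $T$, the
ratio $Z^\cav/Z_k$ is bounded in probability on $\cL$.

{\rm(b)} In the shortened ensemble, $\ln Z_0\ge\ln Z_k-o(n)$ on $\cL$, outside an
event of probability $2\gamma+o(1)$.}

\prf{Proof} Let $X(S)$ be the logarithm of the partition function, as a function
of the set $S$ of absent checks in the diluted ensemble, or of fixed variables in
the shortened one. It is monotone. Its range has mean length $O(n)$, because the
word $\bf1$ is always allowed. Integrating the derivative of $\E X(S)$ in
$\gamma'$ gives $\E\sum_v|X(S\cup\{v\})-X(S)|=O(n/\gamma)$.

Let $U$ be a random set of at most $j$ indices, independent of $S$. Suppose that,
given the function $X$, it contains each index with probability $O(j/n)$. Add its
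elements one at a time. For $U'\subset U$ the law of $S\cup U'$ has density at
most $\gamma^{-j}$ with respect to that of $S$. Therefore
\begin{equation}
\E|X(S\cup U)-X(S)|=O(j\gamma^{-j-1}).\label{sprinkle}
\end{equation}

(a) By Lemma 4(a), the conditions on the number of plus signs affect only a
$\mu^\cav$-mass $o(1)$. In the diluted ensemble it thus suffices to apply
(\ref{sprinkle}) to the checks of the tree.

In the shortened ensemble, work in the cavity system and let $J$ be the sockets
of the checks $k-\ell+1,\dots,k$. By Lemma 4(a), on $\cL$ the mean square of
$\mu^\cav(\prod_Jx)$ is at most $(1-\delta/20)^{\ell K}+o(1)$, and a typical word
has on average at least $2\ell$ plus signs on $J$. So outside an event whose
probability is small for large $\ell$, a mass at least $1/4$ of words have an
even number of minus signs and at least $\ell$ plus signs on $J$.

Each such word satisfies the $\ell$ restored checks for one of the $(\ell K)!$
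assignments of $J$ to their slots. For some assignment, therefore,
$V\ge1/(5(\ell K)!)$. All assignments give systems with the same law. In each of
them, (\ref{sprinkle}) shows that the mass of $\{x_J=+\}$ after restoration is
bounded away from zero in probability. Hence so is $\mu^\cav(x_J=+)$, outside the
small event.

The leaf sockets are distributed like a subset of $J$, and $\ell$ is arbitrary.
So the mass of the words equal to $+1$ on the leaves is bounded away from zero in
probability. Setting the interior variables to $+1$ changes the weights by a
factor bounded in probability, and it satisfies all checks of the tree.

(b) Choose a random variable $v$. With probability at least $1-2\gamma-o(1)$ it
is not fixed and its $C$ checks are distinct and present. Consider these checks
together with the $k$ absent ones, and let $U$ be the set of their variables. For
a permutation $\pi$ of their slots, other than those joined to $v$, let $G^\pi$
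be the rewired graph. It has the same law as $G$.

Take $x\in\Omega_k$ obeying Lemma 4(a). Its product over the sockets of these
$k+C$ checks is $(\prod_ix_i)^C$. After flipping $x_v$ if necessary, this product
is $1$. Each check can hold any number of minus signs of the required parity,
from at most one to all but at most one of its movable slots. Each sign occurs on
at least $kK\delta/40\ge k+C$ movable sockets. So the word is a codeword of some
$G^\pi$, and $Z_k\le e^{o(n)}\sum_\pi Z_0(G^\pi)$.

The codewords equal to $+1$ on $U$ are the same for all $\pi$. Since
$|U|=O(\ln\ln n)$, the sum over $\pi$ of the bounds (\ref{sprinkle}) is
$n^{o(1)}$. So whp $Z_0(G^\pi)\le e^{o(n)}Z_0(G)$ for all $\pi$. \eop

We can now state the differential equation. Extend $\Phi$ affinely outside
$\Theta$ to a convex $C^1$ function, and extend $\mb=\Phi'$ and $s$ with it. Put
\begin{equation}
F(y)=\min_\theta\Big[\Phi(\theta)-\theta y+\frac{\theta^2}{2\kappa}\Big].
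\end{equation}
The minimizer $\theta_y$ is the unique solution of
$\theta=\kappa(y-\mb(\theta))$. It is strictly increasing in $y$, and
$\theta_0=0$. Thus $F$ is concave, $F'(y)=-\theta_y$, and
$\max F=F(0)=R\ln2$.

\stmt{Lemma 6} {\it Fix $\kappa$ and $\zeta>0$, and let $\gamma$ be small enough.
In either ensemble, for each $|y|\le y_0$, whp on $\cL$ we have
$|F_n'(y)-F'(y)|\le\zeta$, and $\theta_y$ lies within $\zeta$ of the set
$\{\Lambda\ge C/160\}$.}

\prf{Proof} We recall the pinning inequality~\cite{pinning,ckpz}. Take any
measure on $\{\pm1\}^n$ and i.i.d.\ sites $i_1,i_2,\dots$ with any law. The mean
conditional entropies $H_q=\E H(x_{i_{q+1}}|x_{i_1},\dots,x_{i_q})$ are
nonincreasing and lie in $[0,\ln2]$. Given the first $q$ spins, the relative
entropy of the next $j$ spins with respect to the product of their marginals has
mean $\sum_{l<j}(H_q-H_{q+l})$. For $q$ uniform on $\{0,\dots,Q\}$ this averages
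to at most $j^2/(Q+1)$.

Let each site be, with equal probabilities, a uniform variable or the variable of
a uniform pool socket. Let $U$ be the first $q$ sites, and let $Q\to\infty$
sufficiently slowly. Draw $x^*$ from $\mu_k$ and put
\[
\nu=\mu_k(\,\cdot\,|\,x_U=x_U^*),\qquad\theta^\nu=\kappa(y-\nu(m)).
\]
Let $t_{j\to a}$ be the mean of $x_j$ under the measure defined like $\nu$ but
without the constraint of check $a$. Values of $x_U^*$ of mass below $4^{-Q}$
have total mass at most $2^{-Q}$. So by Lemma 4(b), whp on $\cL$, two samples
from $\nu$ are separated with probability $1-o(1)$.

Form the cavity system at a random variable, and let
$\nu^\cav=\mu^\cav(\,\cdot\,|\,x_U=x_U^*)$. Whp $U$ misses the tree. Up to $o(1)$
in total variation, the pool sites of $U$ and the leaves are independent draws
from the enlarged pool. By Lemma 5(a), the density of the law of $x^*$ with
respect to $\mu^\cav$ is bounded in probability on $\cL$. So is the density of
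$\nu$ with respect to $\nu^\cav$, whose normalizing factor has mean at most
$Z^\cav/Z_k$ over $x^*$.

Apply the pinning inequality to $\mu^\cav$. Under $\nu^\cav$ the leaves are
asymptotically independent. So are two uniform variables, and hence $m$
concentrates, around $\nu(m)+o(1)$. Given the exterior spins, the interior spins
have weight $\exp(\kappa(y-m)\sum h_jx_j+o(1))$. So on the tree $\nu^\cav$ is
within $o(1)$ of a product measure with interior fields $\theta^\nu h_j$.

Now condition on all checks of the tree, or on all but one. These events have
probability bounded away from zero, and the condition on plus signs affects a
mass $o(1)$. It follows that the root is $(T,\tau/2,\theta^\nu)$-exact whp on
$\cL$, for any fixed $T$ and $\tau$. For fixed $T$, only a fraction $O(\gamma)$
of the trees contain an absent check or a fixed variable.

Whp $|\theta^\nu|\le B:=2\kappa y_0$. For each $\theta\in[-B,B]$ take $T,\tau$
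from Lemma 3, with accuracy $\zeta_1=\zeta/(2+2\kappa)$. Choose a neighbourhood
of $\theta$, of radius at most $\zeta_1$, so small that moving within it changes
all tree means by less than $\tau/2$, at all but $\tau n/2$ roots. Cover $[-B,B]$
by finitely many of these neighbourhoods, and take $\gamma$ small enough for all
of them.

Whp on $\cL$, Lemma 3 then gives a $\theta$ with
$|\theta-\theta^\nu|\le\zeta_1$, $\Lambda(\theta)\ge C/160$ and
$|\nu(m)-\mb(\theta)|\le\zeta_1$. Hence
$|\theta-\kappa(y-\mb(\theta))|\le\zeta/2$. As $\mb$ is monotone,
$|\theta-\theta_y|\le\zeta/2$. Finally, $-F_n'(y)$ is the average of $\theta^\nu$
over $x^*$. \eop

\prf{Proof of Theorem 1} We first integrate Lemma 6. We claim that, given
$\kappa$ and $\zeta'>0$, for small $\gamma$ and in either ensemble, whp
\begin{equation}
|F_n(y)-F(y)|\le\zeta'\quad\text{for all $|y|\le y_0$ with $F_n(y)\ge2\epsilon$
or $F(y)\ge2\zeta'$.}\label{ode}
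\end{equation}
Let $\Delta=F_n-F$. Both $F_n'$ and $F'$ are bounded by $B$. Choose $y_1>0$ with
$2By_1\le\zeta'/8$. Apply Lemma 6 with $\zeta<\min|\theta_{\pm y_1}|$ and
$\zeta y_0\le\zeta'/8$. By Fubini's theorem, whp the values of $y$ at which
$F_n(y)\ge\epsilon$ and $|\Delta'(y)|>\zeta$ have measure $o(1)$.

Start at a point with $F_n(y)\ge2\epsilon$ and move towards $0$. While
$|y|\ge y_1$ and $F_n\ge\epsilon$, the function $F_n$ increases outside the
exceptional set. It therefore stays above $\epsilon$ until $|y|=y_1$. This gives
$|\Delta(y)-\Delta(0)|\le\zeta'/4+o(1)$.

The parity check matrix has rank $L-o(n)$ whp~\cite{rate,mct}. Hence
$n^{-1}\ln|\Omega_k|$ equals $R\ln2+O(\gamma)+o(1)$. So does $\max F_n$, as one
sees by using a grid of values $y$ of mesh $n^{-1/2}$. Thus
$\Delta(0)\le O(\gamma)$, while $\Delta\ge-O(\gamma)$ at the maximizer of $F_n$.
So $|\Delta(0)|\le\zeta'/4+O(\gamma)$, and (\ref{ode}) holds where
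$F_n\ge2\epsilon$. If $F(y)\ge2\zeta'$, then $F\ge2\zeta'$ between $0$ and $y$.
For $2\epsilon<\zeta'$, the function $F_n$ starts above $2\epsilon$ and cannot
take that value there. This proves (\ref{ode}).

(i) Suppose that $\theta$ is a finite endpoint of $\Theta$ and $s(\theta)>0$. Put
$y=\mb(\theta)+\theta/\kappa$ with $\kappa$ large. Then $\theta_y=\theta$ and
$F(y)=s(\theta)-\theta^2/2\kappa>0$, so $\cL$ holds whp by (\ref{ode}). Since
$\Lambda(\theta)=C/200$, this contradicts Lemma 6 for small $\zeta$. So on each
side of $0$, either $s$ has a first zero $\theta_\pm$ in $\Theta$, or $\Theta$ is
unbounded and $s$ stays positive, in which case we set $\theta_\pm=\pm\infty$.

Define $\cM(y)=\inf_\theta[\Phi(\theta)-\theta y]$ for all real $y$. By
convexity, $\cM(\mb(\theta))=s(\theta)$. The function $\cM$ is concave and upper
semicontinuous. It is continuous and nonnegative on $[m_-,m_+]$, and negative or
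$-\infty$ outside. As $\kappa\to\infty$, $F$ decreases pointwise to $\cM$.

(ii) The supremum in question is positive, by concavity and $\cM(0)>0$. In the
diluted ensemble $\Omega_k$ contains all codewords, so
$n^{-1}\ln N(I)\le\sup_IF_n+o(1)$, the supremum being over $|y|\le y_0$. The
supremum of $F$ over $I$ is its value at the point of $\bar I$ nearest to $0$. So
(\ref{ode}) and $\kappa\to\infty$ give the upper bound.

For the lower bound take $y\in I$ with $\cM(y)>0$. Choose $\kappa$ so large that
the words with $m\notin I$ contribute at most $1$ to $Z_0$. In the shortened
ensemble, (\ref{ode}) and Lemma 5(b) give
\[
N(I)\ge Z_0-3\ge e^{n(\cM(y)-2\zeta')}
\]
with probability at least $1-2\gamma-o(1)$. The law of $N(I)$ does not depend on
$\gamma$, so we may let $\gamma\to0$.

(iii) Choose $\kappa$ with $\sup_IF<0$, and then $\zeta'<-\sup_IF$. In the
diluted ensemble, (\ref{ode}) gives $F_n<2\epsilon$ on $I\cap[-y_0,y_0]$. So whp
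at most $e^{3\epsilon n}$ words of $\Omega_k$ have $m\in I$.

Condition on the present checks. Consider one of these words that takes each sign
on at least a fraction $\delta/2$ of the pool. By the argument for (\ref{first}),
it satisfies all absent checks with probability at most $(kK+1)e^{-k/2}$. Whp
$k\ge\gamma L/2$, while $\epsilon=\gamma^{3/2}$. So for small $\gamma$, whp no
such word is a codeword.

If $N(I)>0$, pick a codeword counted by $N(I)$ before the absent checks are
drawn. It is balanced by Lemma 1(a), so whp it takes each sign on at least a
fraction $\delta/2$ of the pool. Hence $\Pr(N(I)>0)\to0$. \eop

The failure at high rates has a simple cause. The erased bits and the received
bits form two populations. The second can carry enough entropy to keep the total
positive, even when the first is too small to produce the syndromes that the
replica symmetric solution requires of it.

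\prf{Proof of Theorem 2} Constants in $O(\cdot)$ are now absolute. The hypothesis
gives $K\ge e^{40C/\ln C}$. Put $c=20\ln C$ and $\lambda=\frac1{10}\ln C$. The
channel erases a bit with probability $c/K$, and otherwise flips it with
probability $1/4$. Let $h_i\in\{0,\pm1\}$ be the received symbol. Write
$p=p(\theta)$, and define $\theta_1$ by $p(\theta_1)=\lambda/K$. For
$0\le\theta\le\theta_1$ we have $Kp\ge\lambda$ and $\E e^{-2\theta|h|}=O(p)$.

We first solve density evolution. Let the {\em live} messages be the smallest set
with the property that $a\to j$ is live whenever every erased variable of
$\partial a\setminus j$ receives a live message from another check. A variable is
{\em silent} if it receives no live message from below. Since
$(1-(c/K)(1-C^{-9}))^{K-2}\le C^{-10}$, induction shows that a message is live
with probability at most $C^{-10}$. The same bound applies to the event that
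$K-2$ given variables include none that is silent and erased.

For this proof, call $a\to j$ suspect if fewer than $K/2$ variables of
$\partial a\setminus j$ are silent and unerased. This has probability at most
$e^{-K/4}$, even if one variable is ignored. Call values $u$ tame if they vanish
on messages that are not live, and satisfy $|u|\le1$ on messages that are not
suspect. The recursion preserves tameness, because a message that is not suspect
has $|\tanh u|\le e^{-Kp}\le1/2$.

Repeat the path estimate of Lemma 2. Step $l$ is now rough if fewer than $K/2$
side variables of $a_l$ are silent and unerased, or if $i_{l-1}$ receives a
suspect message from off the path. If steps $l$ and $l+1$ are not rough, then
\[
\rho_l\le40\,p_{i_l}e^{2N_l}e^{-Kp}\,
{\bf1}\{\text{no side variable of $a_l$ is silent and erased}\},
\]
where $N_l$ counts the live messages reaching $i_l$ from off the path. These
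bounds depend on disjoint sets of fields, and have mean $O(C^{-10}/K)\le\beta$.
So (\ref{paths}) holds, and density evolution converges to a tame limit.

The message $|u_{a\to j}|$ is at most $|\eta_{i\to a}|$ for any one variable $i$.
Deciding suspicion from the other variables gives
$\E[|u|;\text{suspect}]\le e^{-K/4}(\theta+C\,\E|u|)$. Hence
$\E|u|\le2C^{-10}$ and $\E[|u|;\text{suspect}]\le e^{-K/5}$.

Let $\psi(z)=\ln(1+e^{-2z})$. Let $\varsigma$ be the sign of $h$, with
$\varsigma=1$ if $h=0$. The first and third terms of (\ref{phi}) combine to
\[
\E\Big[\theta|h|+\sum_{b=1}^C\psi(\varsigma(\xi-u_b))-(C-1)\,\psi(\varsigma\xi)\Big].
\]
If no $u_b$ is live, the bracket equals $\ln2\cosh\theta h$. If $N\ge1$ of them
are live and none is suspect, it differs from this by at most
$2Ce^{2N-2\theta|h|}$, and $\E[e^{2N};N\ge1]=O(C^{-9})$. The difference is always
at most $4C\sum|u_b|$, so suspect messages contribute $O(e^{-K/6})$. In the
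second term of (\ref{phi}) use $|\ln(1+\tanh\eta\tanh u)|\le2|u|$. The same
estimates apply to $\mb$, and we obtain
\begin{equation}
\Phi=\E\ln2\cosh\theta h-\frac CK\ln2+O(C^{-8}p),\qquad
\mb=\Big(1-\frac cK\Big)(1-2p)+O(C^{-8}p).\label{near}
\end{equation}
Let $H(p)\ge p\ln(1/p)$ be the binary entropy in nats. Since
$\ln(1/p)\ge\max(2\theta,\ln2)$, (\ref{near}) gives
\[
s(\theta)\ge\frac{H(p)}2-\frac CK\ln2
\ge\frac1K\Big(\frac{\ln C\ln K}{40}-C\ln2\Big)>0 .
\]

We now count the codewords at $\theta=\theta_1$, in binary notation. Let
${\sf A}$ be the parity check matrix, $U$ the erased set, and $e_0$ the vector of
channel errors. A word is described by its part $x_U$ and by the vector $e$ of
its disagreements with the received bits. It is a codeword when
${\sf A}e={\sf A}e_0+{\sf A}x_U$. If $I$ is a short interval around $\mb$, then by
(\ref{near}) whp all words with $m\in I$ have $|e|\le1.1pn$. With
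$P(e)=p^{|e|}(1-p)^{n-|U|-|e|}$ we get
\begin{equation}
N(I)\,e^{n\theta\inf I}\le X\prod_i2\cosh\theta h_i,\qquad
X=2^{-|U|}\sum_{x_U}\ \sum_{|e|\le1.1pn}P(e)\,
{\bf1}\{{\sf A}e={\sf A}e_0+{\sf A}x_U\}.\label{count}
\end{equation}

Given ${\sf A}$ and $U$, the law of ${\sf A}e_0$ has nonnegative Fourier
coefficients, so its largest atom is at $0$. The weight of $e_0$ lies in
$[n/8,n/2]$ except with probability $2e^{-n/50}\le2^{-L}$. By the first bound in
(\ref{first}) and Markov's inequality, whp every atom is at most $2^{-L}e^{L/C}$.

Let $b=\frac12-\sqrt{c/C}$. At most $2^Le^{-2cL/C}$ syndromes have weight below
$bL$, and $|U|=(1+o(1))cL/C$ whp. So whp all $2^{|U|}$ syndromes
${\sf A}e_0+{\sf A}x_U$ have weight at least $bL$. Then only vectors with
$|{\sf A}e|\ge bL$ contribute to $X$.

For fixed $e$ with $|e|\le1.1pn$, take the sockets independent, as in
(\ref{first}). Each check is then odd with probability at most
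$\frac12(1-C^{-0.23})\le b-\frac12C^{-1/4}$. By Hoeffding's inequality,
$\Pr(|{\sf A}e|\ge bL)\le(nC+1)e^{-L/(2\sqrt C)}$. On the events above, $X$
therefore has mean at most $(nC+1)2^{-L}e^{L/C-L/(2\sqrt C)}$. So whp
$X\le2^{-L}e^{-L/(3\sqrt C)}$.

Insert this in (\ref{count}) and use (\ref{near}). For a sufficiently short $I$
we obtain $n^{-1}\ln N(I)\le s(\theta_1)-\sqrt C/(4K)$. \eop

To summarize, the replica symmetric enumerator of~\cite{vanmourik,source} and the
free energy of~\cite{glassy} are exact at finite connectivity, for all fields of
finite variance, once $C\ge A\ln C\ln K$. This includes the Gaussian and Laplace
channels at every noise level, with any odd decoding metric of finite variance.
When $C$ is large but below a smaller multiple of $\ln C\ln K$, positivity of the
replica symmetric entropy no longer guarantees that it is correct.

The constant $A$ produced by our estimates is very large. Theorem 1 therefore
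does not cover the small degrees, such as $(6,3)$, tabulated in~\cite{source},
and it says nothing about the branch of negative entropy used there to locate the
dynamical transition. Theorem 2 refutes the solution selected by density
evolution, but does not identify the true enumerator in that regime. We expect
replica symmetry breaking among the erased bits to be needed there.

\end{document}
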